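# The Deterministic Bit Cost of Optimal Load Shedding with Tied Priorities on Tree Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms based on the cumulative criticality function (CCF) shed every load up to a criticality threshold. When loads tie at that threshold, they can shed far more than necessary. We determine how much communication is needed to remove this excess, for integer loads of size at most $w$ and a known power deficit. Let $\kappa=\frac14\log_2 3\approx0.396$. If $w\ge5$ and at least $w$ loads are allowed, every deterministic optimal protocol sends more than $\kappa w-3$ bits across any given cut in the worst case. Conversely, on any known tree whose links are available infinitely often, $(\kappa+o(1))w+O(\log N\log(mw))$ bits per link suffice for $m$ loads and $N$ criticality levels, whatever the number of regions. Hence the constant $\kappa$ is exact on trees when $m\ge w$ and $\log N\log(mw)=o(w)$. The same bounds hold for Subset Sum with items at most $w$.

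## I. INTRODUCTION

When a power system loses generation, its regions must disconnect enough load to cover the deficit, starting with the least critical loads. Aghajan, Jimenez-Aparicio, Ropp, and Poveda [1] formulate this task as a discrete minimization problem. Their distributed algorithm identifies a criticality threshold in finite time over a time-varying network and sheds every load up to that threshold. The outcome is optimal if all criticalities are distinct. Otherwise, [1] bounds the excess by the total size of the tied loads minus the smallest of them.

Ties are natural in this model. Criticality depends only on the type of a load and the rating of its region, so loads of one type in equally rated regions are always tied. This paper asks how far the guarantee of [1] can be improved under ties, and at what cost in communication.

### A. Literature Review

Finding the threshold is a distributed selection problem [2], [3], which bisection solves with polylogarithmically many bits per link. Resolving the tie is an instance of Subset Sum.

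Two bounds for Subset Sum follow from standard arguments. A reduction from set disjointness gives $\Omega(w)$ bits; see Gál et al. [4] for related streaming bounds. The proximity arguments of Pisinger [5] and of Eisenbrand and Weismantel [6] give $O(w\log w+\log m)$ bits, because only $O(w)$ copies of each size matter. Recent almost-linear algorithms [7], [8] concern centralized running time. We know of no earlier linear upper bound on communication for arbitrary multiplicities and targets, or of a determination of the leading constant, even for two parties.

Our protocol borrows several ideas. Large targets are treated through popular pair sums, as in dense Subset Sum [9], [10]. Lemma 4 follows the Kleitman–Winston method [11]. Lemma 5 is a variant of Green's arithmetic removal lemma [12], proved with the graph construction of Král, Serra, and Vena [13]; Shao [14] has a related statement for sums of two elements. Proposition 1 uses the Nemhauser–Trotter decomposition [15].

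### B. Contributions

We construct tied instances that force every deterministic algorithm to send about $\kappa w$ bits across a cut. Even keeping the excess below $\Delta$ requires about $\kappa w/\Delta$ bits. These bounds hold for every sequence of communication graphs.

We then show that, on a known tree, no instance is harder up to lower-order terms. With $o(w)$ bits plus a polylogarithmic term, the regions either solve the instance or reduce it to finding the best pair among $(\frac12+o(1))w$ candidate sizes. That pair can be found with $\frac12\log_2 3$ bits per candidate. The product of these two factors is $\kappa$.

### C. Organization

Section II describes the model and Section III states the results. Section IV proves them, with the proofs of the lemmas deferred to the Appendix. Section V gives an example and Section VI concludes.

## II. PRELIMINARIES AND PROBLEM FORMULATION

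### A. Notation

We write $[w]=\{1,\dots,w\}$, and logarithms have base 2. For a set $Y$ of loads, $s(Y)$ is its total size. For a set $F$ of integers, $\Sigma_i(F)$ is the set of sums of $i$ distinct elements of $F$. Constants in $O(\cdot)$ are absolute unless a subscript is shown.

### B. Load Shedding with Ties

At most $m$ loads are divided among $n\ge2$ regions, and each region knows only its own loads. A load $\ell$ has a size and a criticality $C(\ell)$. Distinct loads may have the same size.

**Assumption 1.** Sizes lie in $[w]$, and criticalities lie in a given set of $N\ge2$ numbers. The deficit $\mathbb P$ is a positive integer not exceeding the total load. All regions know $w$, $m$, $\mathbb P$, and the set of possible criticalities.

As in [1], a set $\mathcal A$ is *priority-based* if $C(\ell)\le C(\ell')$ whenever $\ell\in\mathcal A$ and $\ell'\notin\mathcal A$. It is *feasible* if, in addition, $s(\mathcal A)\ge\mathbb P$. The problem is to find a set attaining

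$$\mathrm{OPT}=\min\{s(\mathcal A):\mathcal A\text{ feasible}\}.\tag{1}$$

The *excess* of a feasible set is $s(\mathcal A)-\mathrm{OPT}$. Each region needs to output only which of its own loads are shed.

The CCF is $f(z)=s(\{\ell:C(\ell)\le z\})$, and the threshold is $z^*=\min\{z:f(z)\ge\mathbb P\}$. Let $A$ be the set of loads with criticality $z^*$, and let $R=\mathbb P-s(\{\ell:C(\ell)<z^*\})$.

**Lemma 1.** The solutions of (1) are the sets $\{\ell:C(\ell)<z^*\}\cup Y$, where $Y\subseteq A$ minimizes $s(Y)$ subject to $s(Y)\ge R$. Such a set $Y$ has $s(Y)<R+w$. □

### C. Communication Model

A *protocol between two groups* of regions is a two-party protocol in the usual sense [16]. The bits already exchanged determine who speaks next and when the exchange ends, so silence carries no information. Communication inside each group is free.

A *protocol on a tree* obeys the same rule on each link. Its *cost* is the largest number of bits carried by one link, in both directions together, over all instances. Local computation is not charged.

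Let $\mathcal G(t)$ be the communication graph at time $t$. Only the upper bound needs the following assumption.

**Assumption 2.** The regions know a rooted spanning tree, each of whose links belongs to $\mathcal G(t)$ for infinitely many $t$.

A message waits until its link is present. If the infrastructure is a known tree, such as the line used in the case study of [1], then Assumption 2 follows from the connectivity assumption made there.

## III. MAIN RESULTS

### A. A Lower Bound

**Theorem 1.** Let $\Delta$ be a positive integer, put $w'=\lfloor w/\Delta\rfloor$, and suppose $m\ge w'\ge5$. Split the regions into two nonempty groups. Call an output *valid* if it is feasible and has excess less than $\Delta$. The following hold under Assumption 1, even if all criticalities are equal.

(a) A deterministic protocol whose output is always valid exchanges more than $\kappa w'-3$ bits between the groups on some instance.

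(b) Fix any graph sequence, and let $e(t)$ be the number of links of $\mathcal G(t)$ joining the groups. Suppose a deterministic iteration sends $b$ bits in each direction on each present link at each step. If its output after $T$ steps is valid on every instance, then
$$2b\sum_{t=1}^Te(t)>\kappa w'-3.$$

(c) A randomized protocol that is valid with probability at least $2/3$ on every instance needs $\Omega(w')$ bits as $w'\to\infty$. □

### B. A Matching Distributed Algorithm

We first normalize the problem in Lemma 1.

- If $R\le s(A)/2$, put $r=R$ and $\omega(u)=u-r$ for $r\le u<r+w$. The unknown set $Y$ consists of the tied loads that are shed.
- Otherwise, put $r=s(A)-R$ and $\omega(u)=r-u$ for $r-w<u\le r$. The set $Y$ now consists of the tied loads that are kept.

In both cases set $\omega(u)=w$ for all other $u$. The task becomes

$$\text{minimize }\omega(s(Y))\text{ over }Y\subseteq A.\tag{2}$$

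Here $r\le s(A)/2$, the minimum is less than $w$, and $\omega(u)<w$ implies $|u-r|<w$. Let $D$ be the set of sizes occurring in $A$.

A quantity is *public* if it has been broadcast over the tree or can be computed from broadcasts. Choices based on public data follow a fixed common rule. The operations below apply to any collection of loads whose members are known to their owners.

(a) *Counting and marking.* Given disjoint classes with public caps $c_i\ge1$, the class counts, truncated at $c_i$, can be made public at cost $O(\sum_i\log(1+c_i))$ by passing truncated sums to the root. At the same cost, any public number of loads up to the truncated count can be marked in each class. For this, each region divides its quota between itself and its children according to their reports.

(b) *Listing.* Given a public set $Q\subseteq[w]$ and $k\le w$, the $k$ smallest occurring sizes in $Q$, or all of them if there are fewer, can be made public at cost $O(k\log(2w/k))$. Each region forwards the $k$ smallest that it has seen.

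(c) *Filling.* The total size can be made public at cost $O(\log(mw))$. Given a public $u$ between zero and that total, a subset with total in $(u-w,u]$ can be marked at the same cost. A running sum follows a depth-first tour, and marking stops before the first overflow.

Fix $\alpha\in(0,1/4)$, and define

$$K=\lceil182/\alpha^2\rceil,\qquad \epsilon=\alpha/\log(1+K),\qquad \eta=\delta/K,\tag{3}$$

where $\delta=\delta(\epsilon)$ is given by Lemma 5 below.

> **Algorithm 1: Optimal Shedding under Ties**
>
> 1. Find $z^*$ by bisection on the CCF, and form (2).
> 2. List the $\lceil\alpha w\rceil$ smallest elements of $D$. Call the result $X$, and put $x=|X|$ and $q=\lceil w/x\rceil$.
> 3. If $x\le w^{0.9}$, finish by Lemma 2. Otherwise, if $r\ge90qw$, finish by Lemma 3.
> 4. Count each size $a\in X$ with cap $\lfloor91qw/a\rfloor$. If $x<\lceil\alpha w\rceil$, go to Step 8.
> 5. Starting from $\{a\in[w]:a>\max X\}$, apply Lemma 4 $K$ times, each time to the set left by the previous application. This gives $F_1,\dots,F_K$ and a final set $V$. Put $W=\bigcap_i\Sigma_2(F_i)$.
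> 6. Compute $V'$ from Lemma 5. Count each size in $F_1\cup\dots\cup F_K\cup(V\setminus V')$ with cap $K$.
> 7. Using Proposition 1, find the best way to supplement the counted loads with at most two loads of distinct sizes in $V'\setminus W$.
> 8. Mark the best selection found.

**Theorem 2.** There is an absolute constant $c_0$ with the following property. For every $\varepsilon>0$ there are $\alpha$ and $w_0$, depending only on $\varepsilon$, such that under Assumptions 1 and 2 with $w\ge w_0$, Algorithm 1 solves (1) exactly at cost at most
$$(\kappa+\varepsilon)w+c_0\log N\log(mw).\qquad\square$$

Every link of a tree separates the regions into two groups. Theorem 1 with $\Delta=1$ and Theorem 2 therefore give the following.

**Corollary 1.** Suppose Assumptions 1 and 2 hold, $w\to\infty$, $m\ge w$, and $\log N\log(mw)=o(w)$. Uniformly over all trees with $n\ge2$ regions, the least cost of a deterministic protocol for (1) is
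$$\left(\tfrac14\log_2 3+o(1)\right)w.\qquad\square$$

The same conclusion holds for deciding Subset Sum. Indeed, computing OPT with equal criticalities decides it, and the rank bound in Section IV-B applies to its decision matrix.

**Remark 1.** Interaction is needed to reach $\kappa$. Let $\mathbb P=w$ and let all criticalities be equal. Give region 1 a set $S$ of at least two distinct sizes in $(w/2,w)$, and give region 2 one load of size $w-a$, where $w/2<a<w$. Then $\mathrm{OPT}=w$ exactly when $a\in S$. A single message from which region 2 can compute OPT must therefore identify $S$, which takes $w/2-O(1)$ bits. □

**Remark 2.** Bisection followed by one filling operation already gives excess below $w$, at cost $O(\log N\log(mw))$. By Theorem 1, reducing the excess to a fraction $\xi$ of $w$ costs $\Omega(1/\xi)$ bits. In [1] the deficit is only estimated. Assuming that it is known strengthens our lower bound but restricts our upper bound. □

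## IV. ANALYSIS AND PROOFS

### A. Auxiliary Results

The first two lemmas cover Step 3. In both, $w$ is sufficiently large in terms of $\alpha$.

**Lemma 2.** If $x\le w^{0.9}$, then (2) can be solved at additional cost $O(\alpha w+\log(mw))$. □

**Lemma 3.** If $x>w^{0.9}$ and $r\ge90qw$, then (2) can be solved at additional cost $O(\alpha w+\log(mw))$. □

The next lemma reveals a few sizes whose sums imitate those of all the remaining candidates.

**Lemma 4.** Let $\eta\in(0,1)$, $w\ge2$, and let $V_0\subseteq[w]$ be public. At cost $O_\eta(\sqrt w\log w)$, the regions can find disjoint public sets $F\subseteq D\cap V_0$ and $V\subseteq V_0$ with $D\cap V_0\subseteq F\cup V$ and $|F|=O_\eta(\sqrt w)$, such that:

1. at most $\eta w^2$ pairs in $V^2$ have their sum outside $\Sigma_2(F)$;
2. each integer outside $\Sigma_3(F)$ is the sum of at most $2\eta w^2$ triples in $V^3$. □

The following lemma is applied to public sets, so it needs no communication.

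**Lemma 5.** For every $\epsilon\in(0,1)$ there is $\delta\in(0,1)$ such that the following holds for large $w$. Suppose $V\subseteq[w]$, $W\subseteq\mathbb Z$, and at most $\delta w^2$ pairs in $V^2$ have their sum outside $W$. Then there is $V'\subseteq V$ with $|V\setminus V'|\le\epsilon w$ such that:

1. every element of $V'+V'+V'$ is the sum of more than $\delta w^2$ triples in $V^3$;
2. $2a\in W$ for all $a\in V'$;
3. $|V'\setminus W|\le(\frac12+\epsilon)w$. □

The leading term of the cost comes from a general problem on weighted graphs.

**Proposition 1.** Let $U\subseteq[w]$ be public, and let its two-element subsets have public weights in $\{0,\dots,w\}$. Suppose region $j$ holds $D_j\subseteq U$, and put $D_U=\bigcup_jD_j$. At cost
$$\tfrac12|U|\log3+O(\log w),$$
the regions can find a lightest pair in $D_U$, or establish that no pair in $D_U$ has weight below $w$. □

*Proof.* Let $G_\theta$ be the graph of pairs of weight less than $\theta$, and put $U_{w+1}=U$. For $\theta=w,w-1,\dots,0$, choose an independent set $I_\theta$ of $G_\theta[U_{\theta+1}]$ maximizing $|I_\theta|-|H_\theta|$, where $H_\theta$ is its neighborhood in that graph. Define

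$$U_\theta=U_{\theta+1}\setminus(I_\theta\cup H_\theta),\qquad H_{\ge\theta}=\bigcup_{\theta'\ge\theta}H_{\theta'}.$$

All these sets are public, and the sets $I_\theta,H_\theta$ are pairwise disjoint. The empty set is always an admissible choice, so $|I_\theta|\ge|H_\theta|$. Hence

$$|U_\theta|+2|H_{\ge\theta}|\le|U|.\tag{4}$$

*Counting independent sets.* We claim that $G_\theta[U_\theta]$ has at most $3^{|U_\theta|/2}$ independent sets.

In this graph every independent set $J$ has at least $|J|$ neighbors, since otherwise $I_\theta\cup J$ would be a better choice than $I_\theta$. For any $S\subseteq U_\theta$, let $J$ consist of the vertices of $S$ with no neighbor in $S$. The neighborhood of $S$ contains $S\setminus J$ and, disjointly, the neighborhood of $J$. It therefore has at least $|S|$ elements.

By Hall's theorem, some permutation of $U_\theta$ maps every vertex to a neighbor. Consider one of its cycles, of length $l\ge2$. The number of subsets of that cycle with no two consecutive vertices is

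$$\operatorname{tr}\begin{pmatrix}1&1\\1&0\end{pmatrix}^l=\lambda_1^l+\lambda_2^l\le(\lambda_1^2+\lambda_2^2)^{l/2}=3^{l/2},$$

where $\lambda_1,\lambda_2$ are the eigenvalues. Multiplying over the cycles proves the claim.

*Upward pass.* Region $j$ forms the union $E_j$ of $D_j$ and the sets received from its children. Let $\theta_j$ be the minimum of $w$, the values $\theta_i$ of its children, and the weights of the pairs in $E_j$. The region sends $\theta_j$ and $E_j\cap(U_{\theta_j}\cup H_{\ge\theta_j})$ to its parent. Thus it drops exactly the elements lying in some $I_\theta$ with $\theta\ge\theta_j$.

The set $E_j$ is independent in $G_{\theta_j}$, so its part in $U_{\theta_j}$ takes at most $\frac12|U_{\theta_j}|\log3+1$ bits. Put $h=|H_{\ge\theta_j}|$. For the part in $H_{\ge\theta_j}$, use a prefix code that gives length $\lceil h\log3-(h-p)\rceil$ to every subset with $p$ elements. Such a code exists by Kraft's inequality, because $\sum_p\binom hp2^{h-p}=3^h$.

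*Downward pass.* Elements of the sets $H_\theta$ are never dropped, so the root knows which of them lie in $D_U$. Each parent now tells its child $j$ the set $D_U\cap H_{\ge\theta_j}$. The parent knows this set because its own value of $\theta$ is at most $\theta_j$. One bit suffices for each of the $h-p$ elements that the child did not report.

By (4), the two passes together cost at most
$$\left(\tfrac12|U_{\theta_j}|+h\right)\log3+O(\log w)\le\tfrac12|U|\log3+O(\log w).$$
Finally, each region selects a lightest pair in $E_j\cup(D_U\cap H_{\ge\theta_j})$. The best of these is made public at cost $O(\log w)$.

*Correctness.* Let $\{a,b\}$ be a lightest pair in $D_U$, of weight $\lambda<w$. If some $\theta_j\le\lambda$, then a pair of weight $\lambda$ lies in some $E_i$ and is found.

Otherwise $a$ and $b$ do not both reach the root. Say region $j$ drops $a$. Then $a\in E_j\cap I_\theta$ for some $\theta\ge\theta_j>\lambda$. We cannot have $b\in I_{\theta'}$ with $\theta'>\theta$, because $a$ would then lie in $H_{\theta'}$. So $b$ lies in $U_{\theta+1}$ or in some $H_{\theta'}$ with $\theta'>\theta$. In the first case $b\in H_\theta$, since it is a neighbor of $a$. In both cases $b\in H_{\ge\theta_j}$, so region $j$ sees the pair. ∎

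### B. Proof of Theorem 1

We use sizes and a deficit that are multiples of $\Delta$, so every valid output is optimal. We measure in units of $\Delta$. Put $k=\lfloor(w'-1)/4\rfloor\ge1$ and $\mathbb P=6k+1$.

To a word $\sigma\in\{0,-,+\}^k$ associate the following loads:

- one load of size $4k+1$;
- a load of size $2k+i$ for each $i$ with $\sigma_i=-$;
- a load of size $4k+1-i$ for each $i$ with $\sigma_i=+$.

One region of the first group receives the loads of $\sigma$, and one region of the second receives those of another word $\tau$. There are at most $2k+2\le m$ loads, and their total is at least $8k+2>\mathbb P$.

A single load is smaller than $\mathbb P$, and any three loads total at least $6k+3$. Two loads total $\mathbb P$ exactly when their sizes are $2k+i$ and $4k+1-i$ for some $i\in[k]$. Therefore $\mathrm{OPT}=\mathbb P$ if and only if $\{\sigma_i,\tau_i\}=\{-,+\}$ for some $i$. The indicator matrix of this event is

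$$\Gamma=\mathbf 1\mathbf 1^T-\begin{pmatrix}1&1&1\\1&1&0\\1&0&1\end{pmatrix}^{\otimes k}.$$

The $3\times3$ matrix has determinant $-1$, so $\operatorname{rank}\Gamma\ge3^k-1$.

We adapt the rank method [16] to local outputs. The pairs $(\sigma,\tau)$ that produce a given transcript form a rectangle. On this rectangle, the two groups shed amounts $u(\sigma)$ and $v(\tau)$ with $u(\sigma)+v(\tau)\ge\mathbb P$, and equality holds exactly where $\Gamma=1$. The equality set is thus either empty or equal to $\arg\min u\times\arg\min v$.

Consequently, $\Gamma$ is a sum of matrices of rank at most one, with one matrix for each transcript. There are at least $3^k-1$ transcripts. Since $k\ge w'/4-1$,

$$\log(3^k-1)\ge k\log3-\log(3/2)>\kappa w'-3.$$

This proves (a). For (b), the first $T$ steps form a protocol with $2b\sum_te(t)$ bits.

For (c), restrict to $\sigma\in\{0,-\}^k$ and $\tau\in\{0,+\}^k$. With $O(\log k)$ more bits, the groups can test whether they shed exactly $\mathbb P$. This decides set disjointness on $[k]$, whose randomized complexity is $\Omega(k)$ [17]. ∎

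### C. Proof of Theorem 2

Step 1 costs $O(\log N\log(mw))$, and Step 2 costs $O(\alpha\log(1/\alpha)w)$. Lemmas 2 and 3 handle termination in Step 3, so suppose $x>w^{0.9}$ and $r<90qw$.

Every optimal $Y$ then has $s(Y)<91qw$, and so it respects the caps of Step 4. The cost of that step is at most a constant times

$$\sum_{a=1}^x\log\frac{92qw}{a}\le x\log\frac{92e\,qw}{x}=O\!\left(x\log\frac{2w}{x}\right)=O(\alpha\log(1/\alpha)w).$$

If $x<\lceil\alpha w\rceil$, then $X=D$, and an optimal selection can be computed from public data and marked.

Suppose instead that $x=\lceil\alpha w\rceil$. Then $q\le2/\alpha$, and every size in $D\setminus X$ exceeds $\alpha w$. By (3),

$$\text{every optimal }Y\text{ has fewer than }K\text{ loads with size outside }X.\tag{5}$$

The sets $F_1,\dots,F_K,V$ of Step 5 are disjoint and cover $D\setminus X$. Both conclusions of Lemma 4 persist when $V$ shrinks. Hence at most $K\eta w^2=\delta w^2$ pairs in $V^2$ have their sum outside $W$, and Lemma 5 applies. Since $2\eta\le\delta$, the two lemmas give

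$$V'+V'+V'\subseteq\Sigma_3(F_i)\qquad\text{for every }i\in[K].\tag{6}$$

Call a load *hidden* if its size lies in $V'$, and *visible* otherwise. After Step 6, every visible size has been counted with a cap that no optimal set exceeds. Put $U=V'\setminus W$.

Choose an optimal $Y$ with as few hidden loads as possible. By (5), some $F_i$ contains the size of no load in $Y$. Every element of this $F_i$ is therefore the size of an unused visible load. These loads could replace any of the following without changing $s(Y)$:

- a hidden load with size in $W$, because $W\subseteq\Sigma_2(F_i)$;
- two hidden loads of equal size, by part 2 of Lemma 5;
- any three hidden loads, by (6).

By the choice of $Y$, none of these occurs. Thus $Y$ has at most two hidden loads, and they have distinct sizes in $U$.

Let $\mathcal S$ be the public set of totals of visible selections that respect the caps. Give each $I\subseteq U$ with $|I|\le2$ the public weight

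$$\min_{u\in\mathcal S}\ \omega\Big(u+\sum_{a\in I}a\Big).$$

The optimum of (2) is the least weight of such a set $I\subseteq D\cap U$. The best set with $|I|\le1$ is found by passing a minimum to the root, at cost $O(\log w)$. Proposition 1 handles $|I|=2$ at cost at most $\frac12(\frac12+\epsilon)w\log3+O(\log w)$. An optimal multiset of sizes is then public. Step 8 marks it, using the caps of Steps 4 and 6 and cap one for the sizes in $I$.

Step 5 costs $O_\alpha(\sqrt w\log w)$. Step 6 costs $O(\alpha w)+O_\alpha(\sqrt w)$, because $\epsilon\log(1+K)=\alpha$. Since $\epsilon\le\alpha$, the total cost is at most

$$\kappa w+O(\alpha\log(1/\alpha)w)+O_\alpha(\sqrt w\log w)+O(\log N\log(mw)).$$

Taking $\alpha$ small and then $w_0$ large completes the proof. ∎

## V. ILLUSTRATIVE EXAMPLE

Consider four regions on a line, with the loads of Section IV-B placed at the two ends. Take $k=2$, so that $\mathbb P=13$, and let the first region hold sizes $\{5,7,9\}$. If the last region holds $\{5,6,9\}$, the optimum is $7+6=13$. If it holds $\{5,7,9\}$, the optimum is $14$. The threshold rule sheds every load, which amounts to $41$ and $42$ units, respectively.

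For $k=1000$ and a unit of 1 kW, the loads lie between 2.001 and 4.001 MW. Any value of the CCF then fits in 23 bits. In contrast, each link must carry at least $\lceil\log(3^{1000}-1)\rceil=1585$ bits in the worst case under any deterministic optimal protocol.

## VI. CONCLUSIONS

With integer loads and a known deficit, the criticality threshold can be found with polylogarithmic communication. Resolving ties optimally and deterministically on a tree costs $(\frac14\log_23+o(1))w$ bits per link in the regime of Corollary 1. The upper bound is asymptotic: it relies on the regularity lemma, and we make no claim that it is practical for moderate $w$. We leave open the exact constant for randomized protocols and a matching upper bound for intermediate excess $1\ll\Delta\ll w$.

## APPENDIX

*Proof of Lemma 1.* Let $\mathcal A$ be feasible, with largest criticality $z$. It contains all loads of criticality below $z$. Also $\mathbb P\le s(\mathcal A)\le f(z)$, so $z\ge z^*$. If $z>z^*$, then $s(\mathcal A)>f(z^*)\ge\mathrm{OPT}$. Thus every optimal set has the stated form. Conversely, each set of that form with $s(Y)\ge R$ is feasible. If $s(Y)\ge R+w$, a load can be removed from $Y$ without losing feasibility. ∎

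*Proof of Lemma 2.* This is the proximity argument of [5], [6]. Since $x<\alpha w$, we have $X=D$. Use filling to mark $Y_0\subseteq A$ with total in $(r-w,r]$, and publish that total. Let $Y$ be an optimal set minimizing $|Y\triangle Y_0|$.

Transform $Y_0$ into $Y$ one load at a time. Add a load of $Y\setminus Y_0$ when the current total is at most $s(Y)$, and remove a load of $Y_0\setminus Y$ otherwise. The required move is available until $Y$ is reached, and every total differs from $s(Y)$ by less than $2w$. No total repeats, since omitting the moves between two equal totals would give an optimal set closer to $Y_0$. Hence $|Y\triangle Y_0|<4w$.

Count each size separately inside and outside $Y_0$, with cap $4w$. The best modification of $Y_0$ is then public and can be marked. The cost is $O(w^{0.9}\log w+\log(mw))$. ∎

*Proof of Lemma 3.* We use a consequence of the Erdős–Graham theorem [18]: if $k\ge2$ distinct positive integers have greatest common divisor one and maximum $a$, then every integer at least $2a^2/k$ is a nonnegative integer combination of them.

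Mark one load of each of the $\lfloor x/2\rfloor$ smallest sizes in $X$, and call this reserve $A_0$. Then $s(A_0)\le s(A)/2$. For large $w$, the reserve contains at least $x^2/9$ unordered pairs, and pairs with the same total are disjoint.

Call a total *popular* if at least $x^2/(36w)$ of these pairs attain it. Unpopular totals account for at most $x^2/18$ pairs, and each total accounts for at most $x/4$. So there are at least $2x/9$ popular totals. The set $\Pi$ of those exceeding $x/9$ satisfies $|\Pi|\ge x/9$ and $\Pi\subseteq[2w]$. Hence $g=\gcd\Pi\le18q$. Applying the cited result to $\Pi/g$ shows that

$$\text{every multiple of }g\text{ that is at least }72qw\text{ is a sum of elements of }\Pi,\tag{7}$$

with repetition allowed.

Any $g$ integers contain a nonempty subfamily whose sum is divisible by $g$. Therefore every set of loads has a subset of fewer than $g$ loads with the same total modulo $g$. Counting the residue classes with cap $g$ thus reveals all attainable residues.

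Let $u$ minimize $\omega$ among integers with an attainable residue. Then $\omega(u)$ is at most the optimum of (2), so $|u-r|<w$. It suffices to construct a set of total $u$.

Mark a set $Z$ of fewer than $g$ loads with $s(Z)\equiv u\pmod g$, and publish its sizes and total. Put $r'=u-s(Z)-72qw$. Since $90qw\le r\le s(A)/2$,

$$0\le r'\le s(A)/2-s(Z)\le s\big(A\setminus(A_0\cup Z)\big).$$

Fill to $r'$ from $A\setminus(A_0\cup Z)$. After counting residues in the filled set, remove fewer than $g$ of its loads to obtain a set $Y_1$ with $g\mid s(Y_1)$. Publish $s(Y_1)$.

The remainder $u-s(Z)-s(Y_1)$ is a multiple of $g$ in $[72qw,90qw]$. By (7), it is a sum of at most $810qw/x=O(w^{0.2})$ elements of $\Pi$. Each of these is attained by at least $w^{0.8}/36$ disjoint pairs of $A_0$. Since $|Z|=O(w^{0.1})$, we can greedily choose mutually disjoint pairs that also avoid the sizes in $Z$. Together with $Z$ and $Y_1$, they total $u$. The cost is $O(x+g\log w+\log(mw))$. ∎

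*Proof of Lemma 4.* Start with $F=\emptyset$ and $V=V_0$. We only move elements of $D\cap V$ to $F$, or delete from $V$ elements known to lie outside $D$. The required inclusions therefore always hold.

For public sets $T,S$ and $\tau>0$, define a routine $\mathrm{Grow}(T,S,\tau)$. Let
$$Q=\{v\in V:|(v+T)\setminus S|\ge\tau\},$$
and list one element of $D\cap Q$, at cost $O(\log w)$. If an element $v$ is found, move it to $F$, add $v+T$ to $S$, and repeat. Otherwise delete $Q$ from $V$ and stop. Each move enlarges $S$ by at least $\tau$, and on termination

$$\#\{(u,v)\in T\times V:u+v\notin S\}\le\tau w.\tag{8}$$

Put $k=\lceil\sqrt w\rceil$ and $S_2=\emptyset$. While more than $\eta w^2$ pairs in $V^2$ have their sum outside $S_2$, perform the following round. Let $Q_0$ consist of the $u\in V$ for which at least $\eta w/2$ elements $v\in V$ satisfy $u+v\notin S_2$. Then $|Q_0|\ge\eta w/2$. List the $k$ smallest elements of $D\cap Q_0$, call the result $T$, and move $T$ to $F$.

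- If $|T|<k$, delete the rest of $Q_0$ from $V$. The potential $|S_2|-|V|$ has risen by at least $\eta w/2$.
- If $|T|=k$, run $\mathrm{Grow}(T,S_2,\eta k/4)$. During the round, the count in (8) falls from at least $k\eta w/2$ to at most $k\eta w/4$. One removal from $V$ or one insertion into $S_2$ lowers it by at most $k$. So the potential has risen by at least $\eta w/4$.

The potential stays in $[-w,2w]$, so there are at most $12/\eta$ rounds. The calls to Grow make at most $8w/(\eta k)$ moves in total. Since $S_2\subseteq\Sigma_2(F)$, part 1 follows.

Now freeze $S_2$, put $S_3=\emptyset$, and run $\mathrm{Grow}(S_2,S_3,k)$. This makes at most $3w/k$ moves. By (8), at most $k/\eta$ integers $t\notin S_3$ have $|V\cap(t-S_2)|>\eta w$. For each of them in turn, list one element of $D\cap V\cap(t-S_2)$. If there is one, move it to $F$ and add $t$ to $S_3$. Otherwise delete $V\cap(t-S_2)$ from $V$.

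The elements moved after $S_2$ was frozen differ from those that represent $S_2$. Hence $S_3\subseteq\Sigma_3(F)$. For $t\notin S_3$, consider the triples in $V^3$ with $v_1+v_2+v_3=t$. At most $\eta w^2$ of them have $v_1+v_2\notin S_2$. The others have $v_3\in V\cap(t-S_2)$, so there are at most $\eta w\cdot w$ of those. This proves part 2. In all, $O_\eta(\sqrt w)$ elements are requested, which gives the bounds on the cost and on $|F|$. ∎

*Proof of Lemma 5.* We use Szemerédi's regularity lemma [19] in bipartite form. For every $\gamma>0$ there is $M$ with the following property. The two sides of any bipartite graph with $\nu$ vertices per side can be partitioned into at most $M$ parts each, so that at most $\gamma\nu^2$ vertex pairs lie in pairs of parts that are not $\gamma$-regular. A pair of parts is $\gamma$-regular if any two subsets of relative size at least $\gamma$ span an edge density within $\gamma$ of that of the pair.

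*Part 1.* Put $\nu=3w$ and $\gamma=\epsilon/126$. Take two copies of $\mathbb Z_\nu$, and join $y_1$ to $y_2$ when $y_2-y_1\in V$. Let $P_i$ and $P'_j$ be the parts given by the regularity lemma. Among pairs with difference in $V$, define three kinds of *bad* pairs:

- $(y_0,y_1)$ with $y_1\in P_i$ is bad if $|(y_0+V)\cap P_i|<\gamma|P_i|$. There are at most $\gamma\nu^2$ such pairs.
- An edge $(y_1,y_2)$ is bad if its pair of parts is irregular, has density below $2\gamma$, or includes a part smaller than $\gamma\nu/M$. There are at most $5\gamma\nu^2$ such edges.
- $(y_2,y_3)$ with $y_2\in P'_j$ is bad if $|(y_3-V)\cap P'_j|<\gamma|P'_j|$. There are at most $\gamma\nu^2$ such pairs.

Discard each element of $V$ that is the difference of at least $\nu/3$ bad pairs, counting all three kinds together. At most $21\gamma\nu=\epsilon w/2$ elements are discarded.

Let $v_1,v_2,v_3$ be retained elements, and put $y_l=y_{l-1}+v_l$ for $l=1,2,3$. Each of the three consecutive pairs is bad for fewer than $\nu/3$ choices of $y_0$. Choose $y_0$ for which none is bad, with $y_1\in P_i$ and $y_2\in P'_j$. By regularity, at least $\gamma^5\nu^2/M^2$ edges $(y,y')$ join $(y_0+V)\cap P_i$ to $(y_3-V)\cap P'_j$.

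These edges give distinct triples $(y-y_0,\;y'-y,\;y_3-y')\in V^3$. Their sums are congruent to $v_1+v_2+v_3$ modulo $3w$, and hence equal to it, because all such sums lie in $[3,3w]$. Part 1 holds if $\delta<9\gamma^5/M^2$.

*Part 2.* By Varnavides' theorem [20], there is $c=c(\epsilon)>0$ such that, for large $w$, every subset of $[w]$ with at least $\epsilon w/2$ elements contains at least $cw^2$ three-term arithmetic progressions. Let $L=\{a\in V:2a\notin W\}$. The endpoints of each progression in $L$ form a distinct pair whose sum lies outside $W$. If $\delta<c$, it follows that $|L|<\epsilon w/2$. Discard $L$ as well, and let $V'$ be what remains.

*Part 3.* Write $V\setminus W=\{u_1<u_2<\cdots\}$. The sets $\{u_j:j<i\}$ and $\{u_i-u_j:j<i\}$ both lie in $[w]$. So $u_i$ is the sum of at least $2(i-1)-w$ pairs in $V^2$. If $|V\setminus W|>(\frac12+\epsilon)w$ and $w$ is large, this number is at least $\epsilon w$ for at least $\epsilon w/3$ indices $i$. That contradicts the hypothesis if $\delta<\epsilon^2/3$.

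Any $\delta$ below all three bounds proves the lemma. ∎
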